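# Following the Flattened Leader without Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flattening the maximum likelihood distribution gives a cheap sequential predictor with log-loss regret $(k/2)\log n+O(1)$ in exponential families, where $k$ running averages summarize the past. Most parametric models have no such summary. We show that it can be dispensed with, and we determine how much memory is needed instead.

We consider any identifiable $k$-parameter i.i.d. model with a compact convex parameter set, nonsingular Fisher information, and uniformly bounded log-likelihood derivatives up to order three. The likelihood may be multimodal. For every $\varepsilon>0$ we construct a horizon-free recursive strategy whose regret on *every individual sequence* is, for large $n$, at most the minimax regret plus $\varepsilon$. It performs a constant number of operations and model evaluations per outcome. Given a free clock, it uses $n^{3k/2}(\log n)^{O(1)}$ memory states.

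When the score is continuously distributed, this number of states is optimal for deterministic strategies up to the logarithmic factor. Moreover, the best deterministic regret with $K\le n^{3k/2}$ states is then $nK^{-2/(3k)}$, up to powers of $\log K$. For randomized strategies, judged by expected regret on fixed sequences, the memory exponent of optimal regret is exactly $k$.

## 1 Introduction

A forecaster sees outcomes $x_1,x_2,\ldots$ in turn. Before each one it announces a density $q_t$, and it then pays $-\log q_t(x_t)$. Its *regret* is its total payment minus that of the best member of a model $\{p_\theta:\theta\in\Theta\}$, chosen in hindsight. For a smooth model with $k$ parameters, the smallest possible worst-case regret $\mathcal R_n^*$ is $(k/2)\log n+O(1)$ (Shtarkov, 1987; Rissanen, 1996).

The natural cheap strategy is to follow the leader, that is, to predict with the maximum likelihood (ML) distribution. It generally misses the coefficient $k/2$ (Grünwald & de Rooij, 2005). Kotłowski, Grünwald and de Rooij (2010) restored this coefficient by multiplying the ML density by an explicit factor $1+O(1/n)$. Their theorem covers exponential families and bounded sequences whose ML estimates stay away from the boundary. In that setting, optimal prediction costs no more than maintaining an average.

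We ask whether this economy is special to exponential families. There is good reason to expect so. By the Pitman–Koopman–Darmois theorem, other regular models have no sufficient statistic of fixed dimension. Their ML estimates and Bayesian predictions depend on the whole sample, and on an individual sequence the leader can jump between distant modes.

Nevertheless, the economy extends to all the smooth models of Definition 1 below: identifiable i.i.d. models with nonsingular Fisher information, bounded log-likelihood derivatives and compact convex $\Theta$. We measure memory by the number of states, with the round number available for free.

1. A recursive flattened strategy has regret at most $\mathcal R_n^*+\varepsilon$ on all sufficiently long sequences, with constant work per outcome. It uses $n^{3k/2}(\log n)^{O(1)}$ states. With randomized rounding, $n^k(\log n)^{O(1)}$ states give the same bound in expectation (Theorem 11).
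2. If the score is continuous (Definition 4), a deterministic strategy with worst-case regret $R$ needs $(n/R)^{3k/2}$ states, up to logarithmic factors (Theorem 15). This determines the deterministic trade-off between memory and regret (Corollary 17).
3. A randomized strategy with worst-case expected regret $(k/2+o(1))\log n$ needs $n^{k-o(1)}$ states (Theorem 16).

The lower bounds apply whether or not the model has a sufficient statistic. So under these assumptions, sufficiency does not affect the leading term of the memory requirement.

**Related Work** Kotłowski and Grünwald (2011) obtained $(k/2)\log n+O(1)$ regret for sequential normalized maximum likelihood, again in exponential families. For general smooth models, Takeuchi and Barron (2024) attain the minimax regret asymptotically by Bayes mixtures over an enlarged model. Their mixtures integrate the likelihood of the whole sample. We borrow their idea of tilting by the difference between observed and expected information, and implement it by bets that double as tests, in the manner of Shafer and Vovk (2001). Our update is the classical efficient recursion (Sakrison, 1965; Amari, 1998). Its analysis starts from the potential argument of Hazan et al. (2007), whose logarithmic bounds require convex losses.

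Finite-state prediction has mostly been studied for time-invariant machines and infinite horizons (Meron & Feder, 2004; Berg et al., 2024). The closest result is that of Dar and Feder (2011), who find the per-round rate $K^{-2/3}$ for scalar square loss. They use cycles of the machine, an argument that is unavailable when there is a clock. For random data, Braverman et al. (2020) showed that a streaming counter must hold information from many time scales. Wu et al. (2026) bound the Fisher information of a finite memory in mean estimation and apply the van Trees inequality. Lemma 14 and Theorem 16 follow this line of thought. Our main contributions are the individual-sequence results, Theorems 11 and 15.

Section 2 fixes the setting. Section 3 constructs and analyzes the strategy, and Section 4 gives an example. Section 5 proves the lower bounds, Section 6 derives the trade-off, and Section 7 concludes.

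## 2 Notation and Definitions

Let $p_\theta$, for $\theta$ in an open convex set $U\subset\mathbb R^k$, be positive densities with respect to a $\sigma$-finite measure on $\mathcal X$. Write $\ell_\theta=\log p_\theta$. The score is $g_\theta=\nabla_\theta\ell_\theta$, and the Fisher information is $I(\theta)=E_\theta[g_\theta g_\theta^T]$. The reference set $\Theta\subset U$ is compact and convex, with nonempty interior.

**Definition 1 (Smooth model)** *The model is* smooth *if:*

1. *$\ell_\theta(x)$ is three times continuously differentiable in $\theta$, and its derivatives of orders one to three are bounded on $U'\times\mathcal X$ for each compact $U'\subset U$;*
2. *distinct parameters give distinct distributions, and every $I(\theta)$ is positive definite.*

All models below are smooth. Fix $\delta_0>0$ such that $\Theta^+=\{m:\operatorname{dist}(m,\Theta)\le2\delta_0\}$ lies in $U$. The letters $c,C$ denote positive constants that depend only on the model and may change between occurrences. We write $|d|$ for the Euclidean norm, $\|d\|_\theta^2=d^TI(\theta)d$, and $D$ for Kullback–Leibler divergence.

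The assumptions permit differentiation under the integral. Hence $g_m$ and
$$\xi_m(x)=\nabla^2\ell_m(x)+I(m)$$
have mean zero under $p_m$. On $\Theta^+$, the functions $I$, $I^{-1}$ and $D$ are Lipschitz, and $c|\theta-m|^2\le D(m\|\theta)\le C|\theta-m|^2$.

**Definition 2 (Finite-state strategy)** *A finite-state strategy starts from a fixed state $M_0$. In round $t$ it predicts with a density $q_t(\cdot\mid M_{t-1})$ and moves to $M_t=F_t(M_{t-1},x_t,\omega_t)$. Here $F_t$ is measurable and the $\omega_t$ are independent random seeds. It is* deterministic *if it ignores the seeds. It* uses $K$ states up to time $n$ *if each $M_t$, $t\le n$, ranges over at most $K$ values.*

**Definition 3 (Regret)** *The worst-case regret of a strategy $P$ is*
$$\mathcal R_n(P)=\sup_{x^n\in\mathcal X^n}\ \sup_{\theta\in\Theta}\ E_\omega\sum_{t=1}^n\big(\ell_\theta(x_t)-\log q_t(x_t\mid M_{t-1})\big).$$

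The minimax regret without memory constraints is $\mathcal R_n^*=\log\int\sup_{\theta\in\Theta}p_\theta(x^n)\,dx^n$ (Shtarkov, 1987). By Jensen's inequality, randomized strategies also satisfy $\mathcal R_n(P)\ge\mathcal R_n^*$.

The next condition is needed only for the lower bound with exponent $3k/2$.

**Definition 4 (Continuous score)** *The score is* continuous *if there are a closed ball $\Theta_1$ in the interior of $\Theta$, an integer $r_0$ and constants $\alpha,C>0$ with the following property. For each $\theta\in\Theta_1$, the law of $\sum_{i\le r_0}g_\theta(X_i)$ under $p_\theta$ dominates $\alpha$ times a probability measure with Lebesgue density at most $C$.*

**Lemma 5** $(k/2)\log n-C\le\mathcal R_n^*\le k\log n+C$.

**Proof:** The supremum of $p_\theta(x^n)$ is at most $C$ times its sum over a $1/n$-net of $\Theta$. This gives the upper bound. Near an interior point $\theta_0$, the map $\theta\mapsto E_\theta g_{\theta_0}$ is bi-Lipschitz. By Chebyshev's inequality, the event $|n^{-1}\sum_t g_{\theta_0}(x_t)-E_\theta g_{\theta_0}|\le C/\sqrt n$ has $p_\theta$-probability at least $1/2$. We can choose at least $cn^{k/2}$ parameters for which these events are disjoint. This gives the lower bound. ■

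## 3 The Recursive Flattened Strategy achieves Nearly Minimax Regret

The strategy keeps a single estimate $m$, which we call the leader. A recursive update of $m$ is reliable only while the data resemble a sample from $p_m$ in certain respects. We therefore place small bets against each of these resemblances. If no bet succeeds, the recursion is accurate. If one succeeds, its winnings cancel the regret accumulated so far, and the strategy can start afresh at no cost.

### 3.1 Checks and start-up

Given a finite set $\mathcal V\subset\Theta$, the *checks* $f_1(m,x),\ldots,f_A(m,x)$ are:

- the coordinates of $g_m(x)$ and the entries of $\xi_m(x)$, each with both signs;
- the functions $\ell_v(x)-\ell_m(x)+D(m\|v)$, for $v\in\mathcal V$.

For $m\in\Theta^+$ they are bounded, Lipschitz in $m$, and have mean zero under $p_m$. A sample is *$\zeta$-balanced at $m$* if the sample mean of every $f_a(m,\cdot)$ is at most $\zeta$. A bar denotes a sample mean.

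**Lemma 6** *There are $\mathcal V$ and constants $C_1,c_0,\zeta_0>0$, with $\zeta_0\le\delta:=1/(4C_1)$, such that the following holds. Let a sample be $\zeta$-balanced at $m\in\Theta^+$, with $\zeta\le\zeta_0$. For $\theta\in\Theta$ put $r=\|\theta-m\|_\theta$. Then*
$$\bar\ell_\theta-\bar\ell_m\le(\theta-m)^T\bar g_m-\tfrac12r^2(1-C_1\zeta-C_1r).\tag{1}$$
*If $r\ge\delta$, then also $\bar\ell_\theta-\bar\ell_m\le-c_0$.*

**Proof:** Inequality (1) is Taylor's formula, with $\nabla^2\ell_m=\xi_m-I(m)$ and $I(m)=I(\theta)+O(r)$. Its constant does not depend on $\mathcal V$. Choose $c_0$ so that $r\ge\delta$ implies $D(m\|\theta)\ge3c_0$. Choose $\mathcal V$ so fine that replacing $\theta$ by its nearest point in $\mathcal V$ changes $\ell_\theta(x)+D(m\|\theta)$ by at most $c_0$. If $\zeta_0\le c_0$, then $\bar\ell_\theta-\bar\ell_m+D(m\|\theta)\le2c_0$, which proves the second claim. ■

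We will use that $r^2(1-a-C_1r)$ is increasing on $[0,\delta]$ whenever $a\le1/4$.

Fix $\varepsilon\in(0,1/2)$ and an integer $T$, taken sufficiently large in terms of the model and $\varepsilon$. In this section, $o(1)$ refers to $T\to\infty$ and is uniform in the data. Put
$$j_0=\lfloor\log_2((1-\varepsilon)T)\rfloor,\qquad\Lambda_j=2^{j-j_0}(1-\varepsilon)T\in[2^j,2^{j+1}).$$
The strategy works in stages $j\ge j_0$, with parameters
$$\gamma=j^{-2},\qquad\eta=j^{-3},\qquad\kappa=j^{-6},\qquad w=j^{14}.$$
We also set $\psi_j(\theta,m)=\min\{\tfrac12\|\theta-m\|_\theta^2,\eta^2\}$.

The next lemma supplies the first leader. It shows that a nearly minimax code can also hold a margin against all parameters far from that leader.

**Lemma 7** *There is a deterministic finite-state strategy for $T$ rounds, with joint density $Q_0$, whose final state determines a point $m\in\Theta$ such that, for all $x^T$ and $\theta\in\Theta$,*
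$$\log\frac{p_\theta(x^T)}{Q_0(x^T)}+\Lambda_{j_0}\psi_{j_0}(\theta,m)\le\mathcal R_T^*+o(1).$$

**Proof:** Write $\psi=\psi_{j_0}$ and fix $\theta_0\in\Theta$. Round the values $\ell_v(x)-\ell_{\theta_0}(x)$ to a fine grid, for $v$ in a fine finite net of $\Theta$. This partitions $\mathcal X$ into finitely many cells, on each of which $\ell_\theta-\ell_{\theta_0}$ varies by at most $T^{-2}$ for every $\theta\in\Theta$.

The strategy stores the cells of the outcomes. Let $m$ be an ML estimate in $\Theta$ for fixed representatives of these cells, and $\hat\theta$ one for the actual data. Then $\log p_m(x^T)\ge\log p_{\hat\theta}(x^T)-2/T$. Define
$$\Gamma(x^T)=\sup_{\theta\in\Theta}p_\theta(x^T)e^{\Lambda_{j_0}\psi(\theta,m)}.$$
Let $Q_0$ be proportional to $p_{\theta_0}(x^T)$ times the supremum of $\Gamma/p_{\theta_0}$ over sequences with the same cells. Its conditionals depend on the past only through the cells, and $Q_0\ge e^{-1/T}\Gamma/\int\Gamma$. It remains to show that $\log\int\Gamma\le\mathcal R_T^*+o(1)$.

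Put $\zeta=\frac12\min\{\zeta_0,\varepsilon/(2C_1)\}$. Let $a$ be a point nearest to $\hat\theta$ in a $1/T$-net of $\Theta$ of size $O(T^k)$.

Suppose that $x^T$ is $\zeta$-balanced at $a$. Then it is $2\zeta$-balanced at $\hat\theta$. Convexity of $\Theta$ gives $(\theta-\hat\theta)^T\bar g_{\hat\theta}\le0$. Lemma 6 and the monotonicity noted after it give
$$\bar\ell_\theta-\bar\ell_{\hat\theta}\le-(1-\varepsilon)\psi(\theta,\hat\theta)\qquad(\theta\in\Theta).$$
Taking $\theta=m$ shows that $|m-\hat\theta|\le C/T$. Since $\psi(\theta,\cdot)$ is $C\eta$-Lipschitz, we get $\Gamma\le e^{C\eta}p_{\hat\theta}(x^T)$.

Otherwise we use $\Gamma\le Ce^{T\eta^2}p_a(x^T)$. By Hoeffding's inequality, the sequences that are not $\zeta$-balanced at $a$ have $p_a$-probability at most $Ae^{-c\zeta^2T}$. Summing over the net gives
$$\int\Gamma\le e^{C\eta+\mathcal R_T^*}+CT^ke^{T\eta^2-c\zeta^2T}.$$
This suffices, because $\eta=j_0^{-3}\to0$ and $\mathcal R_T^*\ge0$. ■

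### 3.2 The strategy

**Definition 8 (Recursive flattened strategy)** *The strategy $P_{\rm RF}$ operates in* runs. *A run begins with the $T$ rounds of Lemma 7, which provide a leader. It continues through stages $j=j_0,j_0+1,\ldots$, each divided into* windows *of $w$ rounds.*

**Step size.** *If stage $j$ begins after round $s$, let $\bar s$ be the least multiple of $\lceil2^jj^{-2}\rceil$ that is at least $s$. During this stage,*
$$\lambda_t=\Lambda_j+(1-\gamma)\max\{t-\bar s,0\}.$$

**Prediction.** *Each window starts with log-weights $s_1=\cdots=s_A=-2j$. Put $W=1+\sum_ae^{s_a}$. In round $t$, with leader $m=m_{t-1}$, predict with*
$$q_t(x)=p_m(x)\Big(\varphi_t(x)+\frac\kappa W\sum_ae^{s_a}f_a(m,x)\Big),\qquad
\varphi_t(x)=\frac{\lambda_t+\frac12g_m(x)^TI(m)^{-1}g_m(x)}{\lambda_t+k/2}.\tag{2}$$

**Update.** *Add to each $s_a$ the number $\log(1+\kappa f_a(m,x_t)/\varphi_t(x_t))$, rounded down to a multiple of $\kappa^2$. Set*
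$$m_t=m+v_t/\lambda_t+e_t,\qquad v_t=I(m)^{-1}g_m(x_t),\tag{3}$$
*where $e_t$ is a rounding error. The deterministic version rounds to a nearest point of $\eta2^{-3j/2}\mathbb Z^k$. The randomized version rounds each coordinate to one of its two neighbors in $\eta2^{-j}\mathbb Z$, without bias.*

**End of a window.** *The window is* quiet *if $\max_as_a<j^2$ at its end. Start a new run if the window is not quiet or if $\operatorname{dist}(m_t,\Theta)>\delta_0$. Otherwise start a new window, first passing to stage $j+1$ if $\lambda_t\ge2\Lambda_j$.*

The delay until $\bar s$ makes the step size cheap to store. For an exponential family in its mean-value parameterization, $v_t=x_t-m$. In that case (3) is a rounded running average, and $\varphi_t$ is the flattening factor of Kotłowski et al. (2010).

Write $G_t=v_t^TI(m_{t-1})v_t$. We first check that the strategy is well defined.

**Lemma 9** *In stage $j$:*

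*(a) Each $q_t$ is a probability density. Within a window the leader moves by at most $\Delta=Cw2^{-j}$, and it stays in $\Theta^+$.*

*(b) Over any nonempty initial part of a window, with $W$ evaluated at the end of that part,*
$$\sum_t\log q_t(x_t)\ge\sum_t\Big(\ell_{m_{t-1}}(x_t)+\frac{G_t-k}{2\lambda_t}-\eta2^{-j}\Big)+\log W.$$

*(c) The outcomes of a quiet window are $C\kappa$-balanced at its initial leader.*

**Proof:** (a) Each step of (3) has length $O(2^{-j})$, and each window starts within $\delta_0$ of $\Theta$. The bracket in (2) is $1+O(\kappa)$, hence positive. Its $p_m$-mean is one, because $E_m[g_m^TI(m)^{-1}g_m]=k$ and the checks have mean zero.

(b) We have
$$\frac{q_t}{p_m\varphi_t}=\frac{1+\sum_ae^{s_a}(1+\kappa f_a/\varphi_t)}{W}.$$
At $x_t$, the numerator is at least the next value of $W$, since we round down. These ratios telescope, and initially $\log W\le Ae^{-2j}$. Finally, $\log\varphi_t(x_t)\ge(G_t-k)/(2\lambda_t)-C2^{-2j}$.

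(c) Each increment of $s_a$ is at least $\kappa f_a(m_{t-1},x_t)-C\kappa^2$. In a quiet window, the mean of $f_a(m_{t-1},x_t)$ is therefore at most $C\kappa+(j^2+2j)/(\kappa w)\le C\kappa$. Replacing $m_{t-1}$ by the initial leader adds at most $C\Delta\le\kappa$. ■

### 3.3 Regret and memory

Fix $\theta\in\Theta$, and abbreviate $\|\cdot\|_\theta$ to $\|\cdot\|$. Our potential is
$$\Phi_t=\lambda_t\psi_j(\theta,m_t).$$
Call a window *near* if its initial leader $m$ satisfies $\frac12\|\theta-m\|^2\le\eta^2$. In near windows put
$$z_t=-\lambda_t(\theta-m_{t-1}-v_t/\lambda_t)^TI(\theta)e_t.$$
Let $Z_t=z_t$ in near windows of the randomized version, and $Z_t=0$ in all other cases. Nearness is decided before the window starts, so $E_\omega Z_t=0$ for every fixed sequence.

**Lemma 10** *Over a quiet window,*
$$\sum_t\big(\ell_\theta(x_t)-\ell_{m_{t-1}}(x_t)-Z_t\big)\le\Phi_{\rm start}-\Phi_{\rm end}+\sum_t\frac{G_t}{2\lambda_t}+Cw\eta2^{-j}.\tag{4}$$
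*Over any initial part of any window, the left side is at most $\Phi_{\rm start}+o(1)$.*

**Proof:** Let $r$ be the $\|\cdot\|$-distance from $\theta$ to the initial leader.

*Quiet near windows.* Write $m=m_{t-1}$ and $d=\theta-m$, so that $|d|\le C\eta$. By (3),
$$\tfrac12\lambda_t\|\theta-m_t\|^2=\tfrac12\lambda_t\|d\|^2-d^TI(\theta)v_t+\frac{\|v_t\|^2}{2\lambda_t}+z_t+\tfrac12\lambda_t\|e_t\|^2.$$
Taylor's formula gives
$$\ell_\theta(x_t)-\ell_m(x_t)\le d^TI(m)v_t-\tfrac12\|d\|^2+\tfrac12d^T\xi_m(x_t)d+C|d|^3.$$
Add these, using $\lambda_t-\lambda_{t-1}\le1-\gamma$ and $\|v_t\|^2\le G_t+C\eta$:
$$\begin{aligned}
&\ell_\theta(x_t)-\ell_m(x_t)+\tfrac12\lambda_t\|\theta-m_t\|^2-\tfrac12\lambda_{t-1}\|d\|^2\\
&\qquad\le\frac{G_t}{2\lambda_t}+z_t-\tfrac12\gamma\|d\|^2+u(m,x_t)+C\eta(|d|^2+2^{-j}),
\end{aligned}\tag{5}$$
where
$$u(m,x)=\tfrac12d^T\xi_m(x)d-d^T(I(\theta)-I(m))I(m)^{-1}g_m(x).$$
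Replacing $m$ by the initial leader changes $u(m,x)$ and $\|d\|^2$ by at most
$$C\Delta(r+\Delta)\le C\eta r^2+C\Delta^2/\eta\le C\eta(r^2+2^{-j}).$$
After this replacement, the window mean of $u$ is at most $C\kappa r^2$, by Lemma 9(c). In the deterministic version we also have
$$|z_t|\le C\eta(r+\Delta)2^{-j/2}\le C\eta(r^2+2^{-j}).$$
Now sum (5) over the window. The coefficient of $r^2$ is at most $w(C\eta-\gamma/2)\le0$. The quadratic potential in (5) equals $\Phi$ at the start and is at least $\Phi$ at the end. This proves (4).

*Other quiet windows.* Here $r>\sqrt2\,\eta$, so $\Phi_{\rm end}-\Phi_{\rm start}\le(1-\gamma)w\eta^2$. Apply Lemma 6 at the initial leader, with $\zeta=C\kappa=C\eta^2$. The linear term of (1) is at most $C\eta^2r\le C\eta r^2$. If $r\le\delta$, monotonicity bounds the right side of (1) by $-(1-C\eta)\eta^2$. If $r>\delta$, we have the stronger bound $-c_0$. Allowing for the motion of the leader, the left side of (4) is at most
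$$-w(1-C\eta)\eta^2+Cw\Delta\le-(1-\gamma)w\eta^2.$$
This again gives (4).

*Arbitrary windows.* Each summand is at most $C(r+\Delta)$. Since $r$ is bounded, $\Phi_{\rm start}\ge c2^j\eta^2r^2$. Finally,
$$Cw(r+\Delta)-c2^j\eta^2r^2\le Cw^22^{-j}\eta^{-2}=o(1).\qquad■$$

**Theorem 11** *For every smooth model and every $\varepsilon'>0$, the constants $\varepsilon$ and $T$ can be chosen so that both versions of $P_{\rm RF}$ satisfy $\mathcal R_n(P_{\rm RF})\le(k/2)\log n+O(1)$ and*
$$\mathcal R_n(P_{\rm RF})\le\mathcal R_n^*+\varepsilon'\qquad\text{for all sufficiently large }n.$$
*Up to time $n$, the deterministic version uses $O(n^{3k/2}\log^Cn)$ states, and the randomized version uses $O(n^k\log^Cn)$. Each round takes $O(1)$ real-number operations, look-ups in fixed finite tables, and evaluations of $\ell$, its first two derivatives, $I$ and $D$. The implied constants depend on the model and on $\varepsilon'$.*

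**Proof:** Fix $x^n$ and $\theta\in\Theta$. Consider a run at a time $t$ in stage $j$. Let $\mathcal E$ be the sum of $\ell_\theta(x_\tau)-\log q_\tau(x_\tau)-Z_\tau$ over the rounds of this run so far.

All its windows before the current one are quiet. A change of stage decreases $\eta$ and does not increase $\lambda$, so it does not increase $\Phi$. Add the bounds of Lemmas 7, 9(b) and 10. The potentials telescope, and the flattening cancels the terms $G_\tau/(2\lambda_\tau)$. Each round after the start-up then contributes at most $k/(2\lambda_\tau)+Ci^{-3}2^{-i}$, where $i$ is its stage.

Stage $i$ lasts $O(2^i)$ rounds. Compare the sum with an integral, counting the initial delay separately. If $\lambda$ is the last value reached in the stage, its contribution is at most
$$\frac k2\log\frac\lambda{\Lambda_i}+O(i^{-2}).$$
In a completed stage, $\lambda\le2\Lambda_i+i^{14}$. Since $\sum_{i\ge j_0}i^{-2}=o(1)$, we obtain
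$$\mathcal E\le\mathcal R_T^*+\frac k2\log\frac{\lambda_t}{(1-\varepsilon)T}+o(1)-\log W.\tag{6}$$
At the end of a quiet window, (4) allows us to subtract $\Phi_t$ as well.

By Lemma 5, the terms before $-\log W$ total at most $Cj$. A run can end in two ways. If its last window is not quiet, then $\log W\ge j^2$. Otherwise the leader is farther than $\delta_0$ from $\Theta$, and $\Phi_t\ge2^j\eta^2$. Hence **every completed run has $\mathcal E\le0$**, and only the last run matters.

In the last run, $\lambda_t\le n$ and $W\ge1$. If it is still in its start-up, integrating Lemma 7 over the unseen outcomes gives $\mathcal E\le\mathcal R_T^*+o(1)$. Sum over the runs and take expectations, which removes the $Z_\tau$. For all $n\ge T$,
$$\mathcal R_n(P_{\rm RF})-\tfrac k2\log n\le\mathcal R_T^*-\tfrac k2\log T+k\varepsilon+o(1).\tag{7}$$
For $n<T$, the regret is at most $\mathcal R_T^*+o(1)$.

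The sequence $\mathcal R_n^*-\frac k2\log n$ is bounded below by Lemma 5 and above by (7). Choose a large $T$ at which it is within $\varepsilon$ of its lower limit, and at which the $o(1)$ term is at most $\varepsilon$. Then $\mathcal R_n(P_{\rm RF})\le\mathcal R_n^*+(k+3)\varepsilon$ for large $n$. Taking $\varepsilon$ small proves the regret bounds.

The start-up needs a constant number of states. In stage $j\le\log_2n$, the strategy stores $j$ and:

- the position in the window, with $O(w)$ possibilities;
- $\bar s$, with $O(j^2)$ possibilities given the round number;
- the $A$ log-weights, each with $O(w/\kappa^2)$ possibilities;
- the leader, with $O(\eta^{-k}2^{3jk/2})$ possibilities in the deterministic version and $O(\eta^{-k}2^{jk})$ in the randomized one.

Multiplying and summing over $j$ gives the memory bounds. The work per round can be read off Definition 8 and the proof of Lemma 7. ■

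## 4 Example: the Cauchy model

Let $p_{\mu,\sigma}(x)=\sigma/(\pi(\sigma^2+(x-\mu)^2))$, and let $\Theta$ be a compact rectangle in $\{\sigma>0\}$. The minimal sufficient statistic is the entire ordered sample. The derivatives of the log density with respect to $(\mu,\sigma)$ are bounded over all real $x$, locally uniformly in the parameters. So the model is smooth.

Theorem 11 gives regret $\log n+O(1)$ on all real sequences, with no bound on the outcomes. The memory is $3\log_2n+O(\log\log n)$ bits without randomization, and $2\log_2n+O(\log\log n)$ bits with it. The next proposition and Section 5 show that neither leading coefficient can be lowered.

**Proposition 12** *Let a smooth model consist of Lebesgue densities on a connected open set $\mathcal X\subset\mathbb R^d$. If $p_\theta(x)$ is jointly continuous and $g_\theta(x)$ is jointly continuously differentiable, then the score is continuous in the sense of Definition 4.*

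**Proof:** Fix an interior point $\theta$ of $\Theta$. The ranges of the derivatives $\partial_xg_\theta(x)$ span $\mathbb R^k$. Otherwise some $a^Tg_\theta$ with $a\ne0$ would be constant, hence zero, contradicting $a^TI(\theta)a>0$. Thus $(x_1,\ldots,x_k)\mapsto\sum_ig_\theta(x_i)$ has a surjective derivative at some point. Restrict the product distribution to a small neighborhood of that point. By the inverse function theorem, its image has bounded density and mass bounded away from zero, uniformly for nearby parameters. ■

## 5 Lower Bounds on Memory

Let $P$ use $K$ states up to time $n$, with $\mathcal R_n(P)\le R$. The strategy may depend on $n$. We will find three separate kinds of information in its state:

- the parameter;
- the fluctuations of the recent score sum, at every time scale;
- for deterministic strategies and continuous scores, the fine digits of the latest scores.

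Let $\Theta_1$ be a closed ball in the interior of $\Theta$, chosen as in Definition 4 when that condition is assumed. Draw $\theta$ from a smooth density $\pi$ on $\mathbb R^k$, supported in $\Theta_1$ and with finite Fisher information. Then draw the outcomes independently from $p_\theta$. Put
$$S_{s,t}=\sum_{i=s+1}^tg_\theta(X_i),\qquad\rho_t=E\,D\big(p_\theta\,\|\,q_{t+1}(\cdot\mid M_t)\big).$$
The regret bound implies $\sum_{t<n}\rho_t\le R$.

We write $H$ for entropy and $\mathsf I$ for mutual information. For a given $N$ with $2\le N\le n$, the symbol $\operatorname{avg}$ denotes the average over $N/2\le t<N$. We will use the standard maximum-entropy bounds. A vector $Z$ in $\mathbb Z^k$ has entropy at most $k\log(1+E|Z|)+C$. A vector in $\mathbb R^k$ has differential entropy at most $k\log E|Z|+C$.

**Lemma 13** *(a) $\operatorname{avg}\mathsf I(\theta;M_t)\ge\frac k2\log(N/R)-C$.*

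*(b) Let $J_t=E[Y^TI(\theta)^{-1}Y]$, where $Y=E_\theta[S_{0,t}\mid M_t]$ and $t<n$. Then $2\rho_t(J_t+C)\ge k^2-C\rho_t^{1/3}$.*

**Proof:** For a density $q$, let $\hat\theta$ maximize $E_q[\ell_v-\ell_{\theta_0}]$ over $v\in\Theta$, where $\theta_0$ is fixed. Put $d=\theta-\hat\theta$, and let $\tau$ be the total variation distance between $q$ and $p_\theta$. Then
$$0\le E_q[\ell_{\hat\theta}-\ell_\theta]\le-c|d|^2+C\tau|d|.$$
With Pinsker's inequality, this gives $|d|^2\le C\tau^2\le CD(p_\theta\|q)$. Taking $q=q_{t+1}(\cdot\mid M_t)$ yields an estimator based on $M_t$ with $E|d|^2\le C\rho_t$. Hence $\mathsf I(\theta;M_t)\ge-\frac k2\log\rho_t-C$, and Jensen's inequality gives (a).

For (b), suppose $|d|$ is small. Then $\hat\theta$ is interior, so $E_qg_{\hat\theta}=0$ and $E_qg_\theta=-I(\theta)d+O(\tau|d|)$. The variational formula for divergence gives
$$D(p_\theta\|q)\ge-\log E_qe^{d^Tg_\theta}\ge\tfrac12\|d\|_\theta^2-C\tau|d|^2.$$
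If $D(p_\theta\|q)\le\frac12\|d\|_\theta^2$, then $\tau\le C|d|$. So in either case $D(p_\theta\|q)\ge\frac12\|d\|_\theta^2-C|d|^3$.

We finish with a truncated van Trees argument (cf. Gill & Levit, 1995). We may assume that $a=\rho_t^{1/3}$ is small. Let $V=\chi(d/a)d$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one on the unit ball and to zero outside its double. Then
$$(1-Ca)E\|V\|_\theta^2\le2\rho_t,\qquad E\operatorname{div}_\theta V\ge k-C\Pr(|d|>a)\ge k-Ca.$$
The score of the law of $M_t$ is $Y$, and it has mean zero given $\theta$. Integration by parts and Cauchy–Schwarz give
$$E\operatorname{div}_\theta V=-E[V^T(Y+\nabla\log\pi)]\le(E\|V\|_\theta^2)^{1/2}(J_t+C)^{1/2}.$$
Combining these bounds proves (b). ■

Now fix $\theta\in\Theta_1$. Let $Y_t\in\mathbb R^k$ be any function of $M_t$, which may depend on $t$ and $\theta$. Define
$$h_\theta(B)=\operatorname{avg}H_\theta(M_t\mid M_{t-B}),\qquad\operatorname{err}(B)=\operatorname{avg}E_\theta|Y_t-Y_{t-B}-S_{t-B,t}|.$$
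Since $H(M_t)=\mathsf I(\theta;M_t)+H(M_t\mid\theta)$, Lemma 13(a) gives, for $B\le N/2$,
$$\log K\ge\tfrac k2\log(N/R)+E_\pi h_\theta(B)-C.\tag{8}$$

**Lemma 14** *For integers $1\le b\le B\le N/2$,*
$$h_\theta(B)-h_\theta(b)\ge k\log\frac{\sqrt B}{\sqrt b+\operatorname{err}(B)}-C.$$

**Proof:** Given $\theta$, the states form a Markov chain. So $h_\theta$ is nondecreasing, and we may assume $B\ge2b$. Put $s=t-B$ and $u=t-b$. Let $[y]\in\mathbb Z^k$ index the grid cube of side $\sqrt b$ containing $y$. By data processing and the independence of $S_{s,u}$ and $M_s$,
$$\begin{aligned}
H(M_t\mid M_s)-H(M_t\mid M_u)&=\mathsf I(M_t;M_u\mid M_s)\ge\mathsf I(M_t;[S_{s,u}]\mid M_s)\\
&\ge H([S_{s,u}])-H([S_{s,u}]-[Y_t-Y_s]).
\end{aligned}$$
By Esseen's (1968) inequality, a distribution with characteristic function $\phi$ gives any cube of side $a$ probability at most $Ca^k\int_{|y|\le1/a}|\phi(y)|\,dy$. The score is bounded and has nonsingular covariance, so its characteristic function has modulus at most $e^{-c|y|^2}$ for $|y|\le c$. Taking $a=C\sqrt b$, each value of $[S_{s,u}]$ has probability at most $C(b/B)^{k/2}$. The first entropy is therefore at least $\frac k2\log(B/b)-C$.

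Since $E|S_{u,t}|\le C\sqrt b$, the second entropy is at most
$$k\log\big(1+E|Y_t-Y_s-S_{s,t}|/\sqrt b\big)+C.$$
Average over $t$ and apply Jensen's inequality. ■

The key step of the next proof is that a deterministic strategy with small regret must track the score sum almost exactly, however it is constructed.

**Theorem 15** *Let a deterministic strategy for a smooth model use $K$ states up to time $n$, and let $\mathcal R_n(P)\le R$ with $4\le R\le n/16$. Then $\log K\ge k\log(n/R)-C\log\log(n/R)$. If the score is continuous, then*
$$\log K\ge\frac{3k}2\log\frac nR-C\log\log\frac nR.$$

**Proof:** Take $N=n$ and $\beta=\sqrt{R/n}$. By adjusting $C$, we may assume that $\beta$ is small.

*Tracking.* Let $Q$ be the joint density of the strategy. For each state $M$ reachable at time $t$, and each $v\in\Theta$, define
$$V_t(M,v)=\sup\Big\{\log\frac{p_v(x^t)}{Q(x^t)}:x^t\text{ leads to }M\Big\}.$$
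Integrating $p_v(x^n)\le e^RQ(x^n)$ over the later outcomes shows that $V_t\le R$. Every history leading to $M_{t-1}$, when extended by $X_t$, leads to $M_t$. Hence
$$\sigma_t(v):=V_t(M_t,v)-V_{t-1}(M_{t-1},v)-\ell_v(X_t)+\log q_t(X_t\mid M_{t-1})\ge0.$$
These slacks telescope. For $|v-\theta|\le\beta$,
$$E_\theta\sum_{t=1}^n\sigma_t(v)\le R+E_\theta\log\frac{Q(X^n)}{p_v(X^n)}\le R+nD(\theta\|v)\le CR.$$
Let $\theta_i$ be $\theta$ with its $i$th coordinate increased by $\beta$. Define $Y_t$ by
$$Y_{t,i}=\big(V_t(M_t,\theta_i)-V_t(M_t,\theta)\big)/\beta.$$
The predictions cancel in this difference, and we get
$$Y_{t,i}-Y_{t-1,i}-g_{\theta,i}(X_t)=\big(\sigma_t(\theta_i)-\sigma_t(\theta)\big)/\beta+O(\beta).$$
Because the slacks are nonnegative, $\sum_tE_\theta|Y_t-Y_{t-1}-g_\theta(X_t)|\le Cn\beta$. Consequently,
$$\operatorname{err}(B)\le C\beta B.\tag{9}$$

*Fluctuations.* Let $B_0$ be an integer with $1\le B_0\le C\log(1/\beta)$. Put $L=\lceil\log_2\log(1/\beta)\rceil$ and
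$$B_i=\lceil\beta^{-2+2^{1-i}}\rceil\qquad(1\le i\le L).$$
Then $\beta B_i\le2\sqrt{B_{i-1}}$ and $e^{-2}\beta^{-2}\le B_L\le n/2$. By Lemma 14 and (9), the step from $B_{i-1}$ to $B_i$ adds at least $\frac k2\log(B_i/B_{i-1})-C$ to $h_\theta$. So
$$h_\theta(B_L)\ge h_\theta(B_0)+k\log(1/\beta)-C\log\log(1/\beta).\tag{10}$$
With (8), this proves the first claim.

*Fine digits.* Suppose the score is continuous, and take $B_0=r_0\lceil\alpha^{-1}\log(1/\beta)\rceil$. Convolution preserves an upper bound on a density. So the law of $S=S_{t-B_0,t}$ is a mixture in which a component of weight $p\ge1-\beta$ has density at most $C$.

Enlarge the probability space by the event $\Omega$ that $S$ comes from this component, generated from $S$ with independent randomness. The pair $(S,1_\Omega)$ is independent of $M_{t-B_0}$. Given $\Omega$, the differential entropy of $S$ is at least $-C$. Therefore
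$$\begin{aligned}
H(M_t\mid M_{t-B_0})&\ge p\,\mathsf I(S;M_t\mid M_{t-B_0},\Omega)\\
&\ge p\big(-C-k\log E_\theta|S-(Y_t-Y_{t-B_0})|\big).
\end{aligned}$$
Averaging and using (9) gives $h_\theta(B_0)\ge k\log(1/\beta)-C\log\log(1/\beta)$. Insert this into (10), and then into (8). ■

Randomized strategies escape (9), as Theorem 11 shows. They must still store the parameter and the fluctuations.

**Theorem 16** *For a smooth model, let $P_n$ be possibly randomized strategies that use $K_n$ states up to time $n$. If $\mathcal R_n(P_n)\le(k/2+o(1))\log n$, then $\log K_n\ge(k-o(1))\log n$.*

**Proof:** Since $J_t\le kt$, Lemma 13(b) gives $t\rho_t\ge k/2-o(1)$ as $t\to\infty$, uniformly over strategies. Fix $a\in(0,1)$. The rounds before $n^{1-a}$ contribute at least $(k/2-o(1))(1-a)\log n$ to $\sum_t\rho_t$. Hence some $N\in[n^{1-a},n)$ has $N\rho_N\le k/2+o(1)$. For this $N$, Lemma 13(b) gives $J_N\ge(k-o(1))N$.

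Take $Y_t=E_\theta[S_{0,t}\mid M_t]$. Put $|y|_*^2=y^TI(\theta)^{-1}y$ and $L_t=kt-E_\theta|Y_t|_*^2$. For $s\le t$, the Markov property gives $Y_t=E_\theta[Y_s+S_{s,t}\mid M_t]$. By orthogonality,
$$E_\theta|Y_t-Y_s-S_{s,t}|_*^2=L_t-L_s.$$
Thus $L_t$ is nondecreasing, and $\operatorname{err}(B)\le C\sqrt{BL_N/N}$. Also $E_\pi L_N/N=k-J_N/N=o(1)$.

Fix an integer $b\ge2$, and apply Lemma 14 along the scales $1,b,b^2,\ldots$ up to $N/2$. Each step adds at least $\frac k2\log b-C-o(1)$ to $E_\pi h_\theta$. By (8) with $R=O(\log n)$,
$$\log K_n\ge\big(k-C/\log b-o(1)\big)\log N.$$
Let $n\to\infty$, then $b\to\infty$ and $a\to0$. ■

## 6 Application: Prediction on a Memory Budget

**Corollary 17** *Consider a smooth model with continuous score. Let $\mathcal R_n^*(K)$ be the infimum of $\mathcal R_n(P)$ over deterministic strategies that use $K$ states up to time $n$. For all sufficiently large $n$ and $3\le K\le n^{3k/2}$,*
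$$nK^{-2/(3k)}(\log K)^{-C}\le\mathcal R_n^*(K)\le nK^{-2/(3k)}(\log K)^C.$$

**Proof:** By Lemma 5, the regret $R$ of any strategy is at least $4$ for large $n$. If $R>n/16$, the lower bound is immediate. Otherwise Theorem 15 gives $(n/R)^{3k/2}\le K\log^C(n/R)$. This implies $\log(n/R)\le C\log K$, and the lower bound follows.

For the upper bound, take the deterministic strategy of Theorem 11 with $\varepsilon'=1$. Use the clock to restart it every $N=\lfloor K^{2/(3k)}(\log K)^{-C}\rfloor$ rounds. For large $K$ and a suitable $C$, it fits in $K$ states. Its regret is at most the sum of the regrets on the blocks, which is $O((n/N)\log N)$. For bounded $K$, a fixed member of the model has regret $O(n)$. ■

The threshold is therefore abrupt. With $n^{3k/2}$ states times a power of $\log n$, a deterministic strategy comes within $\varepsilon$ of the minimax regret. With $n^s$ states, for any fixed $0<s<3k/2$, its regret is at least $n^{1-2s/(3k)-o(1)}$.

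## 7 Conclusion

The economy of the flattened leader does not depend on a sufficient statistic. In every model satisfying Definition 1, one recursively updated estimate and $O(\log\log n)$ further bits give nearly minimax regret on all sequences. The resulting memory exponents are optimal: $k$ with randomization, and $3k/2$ without it when the score is continuous.

These results are asymptotic for a fixed model. The number of checks can be exponential in $k$ and the start-up table is large, so a practical version would need better constants. Unbounded scores and singular models are not covered. For finite outcome spaces, our bounds place the deterministic exponent between $k$ and $3k/2$, and we leave its exact value open.
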